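# Sharp Entry-Specific Rates for Low-Rank Matrix Completion under Monotone Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a noisy low-rank matrix is sampled non-uniformly, its entries can differ greatly in how well they can be estimated. For monotone sampling probabilities, Xi, Yu and Chen proved entry-specific upper and lower bounds that agree for certain block patterns. We show that both bounds can be off by a power of the dimension, and we identify the correct rate. It is given by an electrical network whose conductances depend on the rank and on the solution of a fixed-point equation. If each row and column is sampled slightly more often than is needed to learn its factor, a polynomial-time algorithm is optimal up to an absolute constant, for every entry and every rank at least two. We also obtain nearly matching bounds when most rows and columns may contain no observation at all.

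## I. Introduction

Matrix completion asks for the entries of a low-rank matrix, given a noisy sample of them. Most of its theory assumes nearly uniform sampling and gives one error bound for the whole matrix. Under highly non-uniform sampling, each entry needs its own bound.

Xi, Yu and Chen [1] gave such bounds for rank-$r$ matrices with Gaussian factors, noise level $\sigma$, and a monotone matrix $P$ of sampling probabilities. Their main theorem estimates entry $(i,j)$ from one nearly square submatrix. With probability $1-\delta$, the error is at most
$$Cr(r+\sigma)\sqrt{\frac{\log^5(n/\delta)}{k^*p^*}},\qquad k^*p^*=\max_k\,k\min\{P_{\max\{i,k\},k},P_{k,\max\{j,k\}}\}.\tag{1}$$
Their lower bound is $\sigma\sqrt{r/d(i,j)}$, where $d(i,j)=\min\{\sum_lP_{il},\sum_kP_{kj}\}$. What is the optimal error when these bounds disagree? Can an efficient algorithm attain it?

We answer both questions using an *effective sample size* $N_\tau=N_\tau(i,j)$, which can be computed from $P$.

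1. Suppose all row and column sums of $P$ exceed $r+\sigma^2$ by a polylogarithmic factor. Then for $r\ge2$ the optimal error is $\sigma\sqrt{r/N_0}$, up to absolute constants.
2. Suppose instead that $\sigma^2\gtrsim r$, which includes any fixed rank and noise level. Under a regularity condition on the first few rows and columns, the optimal error is $\sqrt r\min\{1,\sqrt{\tau/N_\tau}\}$ at $\tau=\sigma^2$, up to a polylogarithmic change in $\tau$.

Even on the submatrix chosen in [1], our bound replaces $r(r+\sigma)$ by $\sigma\sqrt r$. The larger gain comes from chaining submatrices of different shapes.

### A. Related Work

Entrywise guarantees under uniform sampling appear in [2]–[4]. Yan and Wainwright [6] give instance-optimal inference for the missing entries under staggered adoption, which corresponds to a binary monotone $P$.

Chen, Xi and Yu [5] show that effective resistance determines the entrywise risk for additive matrices, and they use paths to estimate rank-one matrices. We take from them the use of flows for upper bounds and voltages for lower bounds. Aligning overlapping submatrices is studied in [7], along chains in [8], and jointly in [9], where the alignment error is analyzed in ranks one and two. Our contributions are the exact dependence on a growing rank and the optimal use of rows and columns whose factors cannot be estimated.

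The algorithm also borrows the Schur complement identity [10], diagonal deletion for unbalanced matrices ([11]; see also [12]), iteration with fresh samples [13], and debiasing [3]. Our fixed-point equation is a coarse analogue of the overlap equations for inhomogeneous spiked models [14], [15]. The lower bound combines a Mermin–Wagner rotation, as used in [16], with information percolation [17]–[19].

## II. Problem Setup

*Notation:* The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ stand for or hide absolute constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{2\to\infty}$ is the largest row norm. Division of matrices is entrywise, with $0/0=0$.

### A. Latent Variable Model

We use the model of [1], without requiring $m\asymp n$. The signal is $M^*=AB^\top\in\mathbb R^{n\times m}$, where the rows $a_k$ of $A$ and $b_l$ of $B$ are independent standard Gaussian vectors in $\mathbb R^r$. We observe $\Omega$ and
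$$Y=\Omega\circ(M^*+E),\qquad \Omega_{kl}\sim\mathrm{Bernoulli}(P_{kl}),\quad E_{kl}\sim N(0,\sigma^2),$$
with all variables independent. Both $r$ and $P$ are known.

### B. Monotone Sampling Probabilities

The following assumption holds throughout.

**Assumption 1.** $P_{kl}$ is non-increasing in $k$ and in $l$.

Fix $\tau>0$ and an integer $h\ge1$. The *weights* $(x,y)\in[0,1]^n\times[0,1]^m$ are the largest solution of
$$x_k=\min\Big\{1,\frac1\tau\sum_{l\ge h}P_{kl}y_l\Big\},\qquad y_l=\min\Big\{1,\frac1\tau\sum_{k\ge h}P_{kl}x_k\Big\}.\tag{2}$$
Call $(x,y)$ a subsolution if (2) holds with "$\le$". Subsolutions form a polytope that is closed under coordinatewise maxima. Its largest element solves (2) and can be found by linear programming. By Assumption 1, $x$ and $y$ are non-increasing. Informally, $x_k$ is the fraction of $a_k$ that can be learned at noise variance $\tau$.

The effective sample size of entry $(i,j)$ is the minimum energy
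$$N^h_\tau=\min_{\phi,\psi}\Big\{\sum_{l\ge h}P_{il}y_l(1-\psi_l)^2+\frac1r\sum_{k,l\ge h}P_{kl}x_ky_l(\phi_k-\psi_l)^2+\sum_{k\ge h}P_{kj}x_k\phi_k^2\Big\}.\tag{3}$$
This is the effective conductance between a source representing row $i$ and a sink representing column $j$. Write $N_\tau=N^1_\tau$, and let $N_0$ denote (3) with $h=1$ and all weights equal to one. Then $N_\tau$ is non-increasing in $\tau$, and constant potentials give $N_\tau\le N_0\le d(i,j)$.

The cutoff $h$ is needed because fewer than $r$ factors cannot span $\mathbb R^r$. It has little effect in the following two cases.

**Lemma 1.**

(a) If $\tau\ge h\ge r$ and all row and column sums of $P$ are at least $2\tau$, then all weights equal one and $N^h_\tau\ge\max\{N_0/4,\tau/3\}$.

(b) Suppose $2h\le\min\{n,m\}$ and, for some $K\ge1$,
$$P_{1l}\le KP_{2h,l},\qquad P_{k1}\le KP_{k,2h}\qquad\text{for all }k,l.\tag{4}$$
Then $N^h_\tau\ge N_{\Lambda\tau}/\Lambda^2$, where $\Lambda=1+K^2$.

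## III. Algorithm: Submatrix Chaining

Fix $\delta\in(0,\frac12]$ and any $L\ge\log((n+m)/\delta)$. With $C_0$ a large absolute constant, set
$$\lambda=\log(2/\delta),\quad h=\lceil C_0rL^4\rceil,\quad \tau_0=C_0(r+\sigma^2)L^{16},\quad T=\lceil4L\rceil,\quad\rho=\sqrt r+7\sqrt L.$$
The algorithm takes a target $(i,j)$ and a parameter $\tau\ge\tau_0$. Let $x,y$ be the weights and $N=N^h_\tau$.

**Step 1: choose paths.** The *row nodes* are the powers of two $k\in(h/2,n]$, and the *column nodes* are the powers of two $l\in(h/2,m]$. Each side has at most $1.45L-1$ nodes. Form a network with conductances
$$g_{\mathrm{source},l}=lP_{il}y_l,\qquad g_{kl}=klP_{kl}x_ky_l/r,\qquad g_{k,\mathrm{sink}}=kP_{kj}x_k.\tag{5}$$
It has at most $3L^2$ edges, and we call the edges $kl$ *inner*. Delete the edges of conductance below $N/(6L^2)$ and compute the unit electrical flow. This flow is acyclic, so it is a convex combination of at most $3L^2$ simple paths $\gamma$, with coefficients $w_\gamma$.

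**Step 2: split the indices.** For each row node $k$, choose disjoint sets $I^0_k,\dots,I^T_k\subseteq(k/2,k]\setminus\{i\}$. The last has size $k/4$ and the others have size $\lfloor k/(8T)\rfloor$. Choose column sets $J^t_l$ avoiding $j$ in the same way. The superscript is the *class* of an index, and $i,j$ have class $T+1$. All probabilities in $I^t_k\times J^{t'}_l$ are at least $P_{kl}$.

**Step 3: compute probes.** The *parent* of a node is the other end of its heaviest inner edge in (5), with ties broken by a fixed order on the edges, as in Borůvka's algorithm. A node is *live* if this edge has conductance at least $\tau/(18L^2)$.

Along a sequence of parents, conductances do not decrease. Hence parents of live nodes are live, and each sequence reaches two nodes that are each other's parent. The smaller of the two is a *root*; in a tie, take the row node.

Let $\bar Y=Y/P$. For a live row node $k$ with parent $l$, define *probes* $U^t_k\in\mathbb R^{I^t_k\times r}$ for $1\le t\le T$ as follows.

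- If $k$ is a root and $t=1$, put $I=I^1_k$ and $J=J^0_l$. Take the top $r$ eigenvectors of $\bar Y_{I,J}\bar Y_{I,J}^\top$ with its diagonal deleted. Multiply them by $\sqrt{|I|}$, and zero out the rows of norm above $3\rho$.
- Otherwise, put $U^t_k=\bar Y_{I^t_k,J^1_l}V^1_l/|J^1_l|$.

The column probes $V^t_l$ are defined symmetrically. All probes are computed outward from the roots.

**Step 4: chain.** Given a class $t\ge2$ and a pilot estimate $\tilde M$, let $\check Y=\tilde M+\Omega\circ(Y-\tilde M)/P$. Omitting the superscript $t$, define
$$z_l=\frac{V_l^\top\check Y_{i,J_l}^\top}{|J_l|},\qquad Z_{kl}=\frac{U_k^\top\check Y_{I_k,J_l}V_l}{|I_k||J_l|},\qquad z'_k=\frac{U_k^\top\check Y_{I_k,j}}{|I_k|}.$$
For a path $\gamma$ through $l_1,k_1,\dots,l_q,k_q$, let
$$\hat M^\gamma=z_{l_1}^\top Z_{k_1l_1}^{-1}Z_{k_1l_2}Z_{k_2l_2}^{-1}\cdots Z_{k_ql_q}^{-1}z'_{k_q}.\tag{6}$$
Output $\hat M_{ij}=\sum_\gamma w_\gamma\hat M^\gamma$, or zero if an inverse does not exist.

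The *basic estimator* uses $t=T$ and $\tilde M=0$. The *refined estimator* first builds a pilot. Let $l_0$ and $k_0$ be the nodes maximizing $lP_{nl}$ and $kP_{km}$, and start from $\tilde M=0$. For $t=2,\dots,T-1$, apply Step 4 with the single path $(l_0,k_0)$ to every entry whose two classes exceed $t$, and use the results as the next pilot. Finally, run Step 4 for $(i,j)$ with $t=T$ and the paths of Step 1.

### A. Illustrating Example

Let $n=m$ and $2h\le n_1\le n/2$, and consider the cross
$$P_{kl}=q\cdot\mathbf 1\{\min(k,l)\le n_1\},\tag{7}$$
with a target in the corner $[n_1]^2$. The method of [1] uses only the corner. A chain can instead use the horizontal arm to locate $a_i$ relative to the other top rows, and the vertical arm to locate $b_j$ relative to the other left columns. The corner then only has to supply the $r\times r$ change of coordinates between the arms.

## IV. Theoretical Guarantees

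### A. Upper Bounds

**Theorem 1.** Let $\tau\ge\tau_0$ and $N^h_\tau\ge\tau/3$. With probability at least $1-\delta$, the basic estimator satisfies
$$|\hat M_{ij}-M^*_{ij}|\le C(\sigma+\sqrt rL)\sqrt{r\lambda^3/N^h_\tau}.$$

**Theorem 2.** Suppose all row and column sums of $P$ are at least $2\tau_0$. For each $(i,j)$, with probability at least $1-\delta$, the refined estimator with $\tau=\tau_0$ satisfies
$$|\hat M_{ij}-M^*_{ij}|\le C(\sigma+e^{-L})\sqrt{r\lambda^3/N_0}.$$

Choosing $L\ge\log(1/\sigma)$ absorbs the term $e^{-L}$. Replacing $\delta$ by $\delta/(nm)$ covers all entries at once.

The condition in Theorem 2 is nearly necessary for learning every factor. Even if $B$ is known, the posterior covariance of $a_k$ after $t$ observations has expected trace at least $r-\min\{t,tr/\sigma^2\}$.

To compare with (1), take any monotone $P$ with $k^*p^*\ge2\tau_0$, and let $k^*$ be the maximizer in (1). The submatrix indexed by $[k^*]\cup\{i\}$ and $[k^*]\cup\{j\}$ has row and column sums at least $k^*p^*$. Applied to it, Theorem 2 and Lemma 1(a) give error
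$$C(\sigma+e^{-L})\sqrt{r\lambda^3/(k^*p^*)}.$$
We do not reproduce (1) when $k^*p^*<2\tau_0$. In that range, (1) improves on the zero estimate by at most a power of $L$.

### B. Lower Bound

**Theorem 3.** Let $r\ge2$. For every estimator, with probability at least $c$,
$$|\hat M_{ij}-M^*_{ij}|\ge c\sqrt r\min\Big\{1,\frac{\sigma}{\sqrt{D+r}}\Big\}$$
in each of the following cases:

(a) $D=N_{1/2}$;

(b) $i,j\ge r$ and $D=LN_{\tau_-}$, where $\tau_-=c_1\sigma^2/L^2$ for an absolute constant $c_1>0$.

The probability is under the Gaussian model itself, so the bound also holds in the minimax sense.

Fix $\delta$ to be an absolute constant below this $c$. Let $\mathrm{opt}_{ij}$ be the smallest error that an estimator can guarantee with probability $1-\delta$. Put $\varepsilon(\tau)=\sqrt r\min\{1,\sqrt{\tau/N_\tau}\}$.

**Corollary 1.** Let $r\ge2$.

(a) If $L\ge\log(1/\sigma)$ and all row and column sums of $P$ are at least $2\tau_0$, then for every entry
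$$\mathrm{opt}_{ij}\asymp\sigma\sqrt{r/N_0(i,j)}.$$

(b) If $\sigma^2\ge c_*r$, $i,j\ge r$, and (4) holds, then, with constants depending only on $c_*>0$,
$$\varepsilon(c_1\sigma^2L^{-2})\lesssim\mathrm{opt}_{ij}\lesssim\varepsilon(CK^4\sigma^2L^{16}).$$

### C. Examples

*The cross.* For (7), condition (4) holds with $K=1$. Suppose $nn_1q^2\ge4\tau^2$. Then the weights are one on $[n_1]$ and $\min\{1,n_1q/\tau\}$ elsewhere, and
$$N_\tau\asymp\min\{nq,\ nn_1q^2/\tau,\ n_1^2q/r\}.$$
For the lower bound, spread a flow uniformly over the far columns, top rows, left columns and far rows, in that order. For the upper bound, cut around the source, or around the source together with the far columns and top rows. For larger $\tau$, monotonicity gives $N_\tau\lesssim\tau$. Hence, for $r\ge2$ and $\sigma^2\gtrsim r$, up to logarithmic factors,
$$\mathrm{opt}_{ij}^2\approx\min\Big\{r,\ \frac{\sigma^2r}{nq}+\frac{\sigma^4r}{nn_1q^2}+\frac{\sigma^2r^2}{n_1^2q}\Big\}.$$
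The lower bound of [1] captures only the first term of the sum, while (1) has $k^*p^*=n_1q$. For fixed $r$ and $\sigma$, the errors compare as follows, up to logarithms.

| Pattern | Upper bound of [1] | Optimal error | Lower bound of [1] |
|---|---|---|---|
| $n_1=n^{1/3}$, $q=1$ | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $n_1=n^{1/2}$, $q=n^{-2/3}$ | does not apply | $n^{-1/12}$ | $n^{-1/6}$ |

In the second pattern, almost all rows and columns are empty.

*Rank-one $P$.* Let $P=\alpha\beta^\top$, where $\alpha,\beta$ have entries in $[0,1]$, and assume the conditions of Corollary 1(a). By Jensen's inequality, $N_0$ is at least the series conductance of $\sum_lP_{il}$, $\|\alpha\|_1\|\beta\|_1/r$ and $\sum_kP_{kj}$. Since $\|\alpha\|_1\ge r$, this gives $N_0\ge d(i,j)/3$. In this case our algorithm attains the lower bound of [1].

## V. Key Ideas of Proof

For the upper bounds, we replace each $E_{kl}$ by zero when $|E_{kl}|>7\sigma\sqrt L$. The noise remains centered and independent, and the data change with probability at most $e^{-20L}$. Lemmas 2 and 3 refer to this truncated model, under the hypotheses of Theorem 1.

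### A. Weak Probes Suffice

Call $U\in\mathbb R^{I\times r}$ *$x$-bounded* if $\|U\|\le5\sqrt{|I|/x}$ and $\|U\|_{2\to\infty}\le3\rho/x$. When $x$ is small, a probe may consist mostly of noise. We only need its correlation with the true factors to be invertible.

**Lemma 2.** On an event $\mathcal E$ of probability at least $1-e^{-15L}$, every probe $U^t_k$ is $x_k$-bounded, and $G^t_k=(U^t_k)^\top A_{I^t_k}/|I^t_k|$ has its singular values in $[\frac12,\frac32]$. The same holds for $V^t_l$, with $y_l$ and $H^t_l=(V^t_l)^\top B_{J^t_l}/|J^t_l|$.

### B. The Error of a Chain

The unknown matrices $G$ and $H$ cancel in (6). What remains is controlled by the energy of the flow.

**Lemma 3.** Consider a run of Step 4 in class $t$, using at most $3L^2$ simple paths through live nodes. Let $f_e=\sum_{\gamma\ni e}w_\gamma$. Let $\hat g_e$ be (5) for the current target, with the prefactors $k,l$ replaced by $|I^t_k|,|J^t_l|$. Suppose that, over the edges used,
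$$\sum_ef_e^2/\hat g_e\le1/D,\qquad \hat g_e\ge D/L^2,\qquad D\gtrsim\tau/L^2.$$
Let $0\le\beta\lesssim\sigma+\sqrt rL$ and $1\le u\le10L$. Except with probability $4e^{-u}+e^{-18L}$, if $\mathcal E$ holds and the pilot has error at most $\beta$ on the entries read, then the output has error at most $C(\sigma+\beta)\sqrt{ru^3/D}$.

### C. Potentials on a Random Graph

For the lower bound, we rotate each factor by an angle proportional to a potential $\chi$. The rotation acts in the plane spanned by $a_i$ and $b_j$. In this plane, these two vectors have squared norm of order $r$, and the others have squared norm of order one. This explains the factor $1/r$ in (3).

View entries as edges between rows and columns. For $e\ne(i,j)$, call $e$ *terminal* if it meets row $i$ or column $j$. Put $\mu_e=r$ for terminal edges and $\mu_e=1$ otherwise. Let $\nabla_e\chi$ be the difference of $\chi$ across $e$.

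**Lemma 4.** Let $\tau>0$, and let $\kappa\le\min\{i,j\}$ be a positive integer. Let the graph $\mathcal G$ contain each $e\ne(i,j)$ independently with probability $\eta_eP_e$. Suppose $0<\eta_e\le\kappa/(2\tau)$ for terminal edges and $0<\eta_e\le1/(2\tau)$ for the others. Then there is a potential $\chi$, depending only on $\mathcal G$, with $\chi_i=1$, $\chi_j=0$ and
$$\sum_{e\ne(i,j)}\mu_eP_e\,\mathbb E[(\nabla_e\chi)^2\mid e\in\mathcal G]\le r(N_\tau+2\tau).$$

## VI. Discussion

The network (3) gives the entry-specific error up to constants when every row and column is adequately sampled. In the sparse setting of Corollary 1(b), it does so up to a polylogarithmic change in the noise level, provided $K$ is polylogarithmic.

Some cases remain open. Our lower bound needs a continuous rotation, so it excludes $r=1$. For sparse patterns, the bounds need not match when $\sigma^2\ll r$ or when $K$ is large. We have not optimized the exponent 16, and it would be useful to remove the assumption that $P$ is known.

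## References

[1] X. Xi, C. L. Yu, Y. Chen. Entry-specific bounds for low-rank matrix completion under highly non-uniform sampling. arXiv:2403.00184.

[2] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

[3] Y. Chen, J. Fan, C. Ma, Y. Yan. Inference and uncertainty quantification for noisy matrix completion. *PNAS*, 2019.

[4] C. Huang, Y. Gu. From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.

[5] Y. Chen, X. Xi, C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

[6] Y. Yan, M. J. Wainwright. Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.

[7] W. E. Bishop, B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. *NeurIPS*, 2014.

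[8] R. Zheng, M. Tang. Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791.

[9] R. Zheng, D. De, D. Kunisky. Global synchronization for multi-source data integration under blockwise missing patterns. arXiv:2609.38141.

[10] T. Cai, T. T. Cai, A. Zhang. Structured matrix completion with applications to genomic data integration. *JASA*, 2016.

[11] C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices. *Ann. Statist.*, 2021.

[12] H. R. Zhang, Z. Zhang, H. L. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.

[13] P. Jain, P. Netrapalli, S. Sanghavi. Low-rank matrix completion using alternating minimization. *STOC*, 2013.

[14] J. K. Behne, G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*, 2022.

[15] A. Guionnet, J. Ko, F. Krzakala, L. Zdeborová. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

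[16] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.

[17] Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2020.

[18] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[19] O. Ordentlich, Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory*, 2022.

[20] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Technical Lemmas

### A. Proof of Lemma 1

Suppose a probability vector $\vartheta$ on $\{k\ge h\}$ satisfies
$$\vartheta_k\sum_{k'<h}P_{k'l}x_{k'}\le K'P_{kl}x_k\qquad\text{for all }k\ge h\text{ and all }l,\tag{8}$$
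and that the same is true for columns. Given potentials on the indices $\ge h$, assign $\bar\phi=\sum_k\vartheta_k\phi_k$ to the rows below $h$. By Jensen's inequality, for every $l$ and every real $z$,
$$\sum_{k<h}P_{kl}x_k(\bar\phi-z)^2\le K'\sum_{k\ge h}P_{kl}x_k(\phi_k-z)^2.$$
Thus restoring the omitted rows, and then the omitted columns, multiplies the energy by at most $(1+K')^2$.

(a) Every row and column sum over indices $\ge h$ is at least $\tau$, so all weights equal one. Condition (8) holds with $\vartheta_k\propto P_{km}$ and $K'=1$, and for columns with weights proportional to $P_{nl}$. Hence $N_0\le4N^h_\tau$.

Let $\bar\phi,\bar\psi$ be the corresponding averages. Since $P_{il}\ge P_{nl}$, $P_{kj}\ge P_{km}$ and $P_{kl}\ge P_{km}P_{nl}$, the energy is at least
$$\tau(1-\bar\psi)^2+(\tau^2/r)(\bar\psi-\bar\phi)^2+\tau\bar\phi^2\ge\tau/3.$$

(b) Let $x,y$ be the weights defining $N_{\Lambda\tau}$. By (2) and (4), $x_1\le Kx_{2h}$. So (8) holds with $\vartheta$ uniform on $[h,2h)$ and $K'=K^2$, and likewise for columns. Summing (8) over $k$ shows that $(x,y)$ is a subsolution for the parameters $(\tau,h)$. Therefore $N_{\Lambda\tau}\le\Lambda^2N^h_\tau$. ∎

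### B. Concentration Bounds

In the upper bounds, "with high probability" means with failure probability at most $e^{-20L}$. Hidden constants do not depend on $C_0$. Since $m\ge N\ge\tau/3$, we have $r\le e^L$, and $L$ is as large as we wish when $C_0$ is large.

Each set $I=I^t_k$ has $|I|\gtrsim k/L\gtrsim C_0rL^3$. Standard Gaussian norm and covariance bounds [21], with union bounds, give with high probability
$$\|A\|_{2\to\infty}\le\rho,\quad \max_{k,l}|M^*_{kl}|\lesssim\sqrt rL,\quad\Big\|\frac{A_I^\top A_I}{|I|}-\mathrm{Id}\Big\|\le\frac1{100L},\quad\|A_S\|\lesssim\sqrt{r+L|S|},\tag{9}$$
for all these $I$ and all $S\subseteq[n]$. The same holds for $B$. We include (9) in $\mathcal E$.

Consider a block $I\times J$ on which $P\ge p$. Condition on the factors and on a pilot with error at most $\beta$ that does not use this block. Put $s=\sigma+\beta$. Then
$$\Xi=\check Y-M^*=(\Omega/P-1)\circ(M^*-\tilde M)+\Omega\circ E/P$$
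has independent centered entries on the block, with variance at most $s^2/p$ and magnitude at most $7s\sqrt L/p$.

**Lemma 5.** Fix an $x$-bounded $U$, a $y$-bounded $V$, a row $k\in I$ and a vector $v$, where $x,y\le1$. Put $g=|I||J|pxy/r$ and $g'=|J|py$. Each of the following holds with high probability:
$$|\Xi_{k\cdot}Vv|/|J|\lesssim s\|v\|\big(\sqrt{L/g'}+\rho L^{3/2}/g'\big),\tag{10}$$
and, if $g\ge L^4$ and $|I|\ge r$,
$$\frac{\|U^\top\Xi V\|}{|I||J|}\lesssim s\sqrt{L/g},\qquad\frac{\|\Xi V\|}{|J|}\lesssim s\sqrt{L|I|/g'}.\tag{11}$$

*Proof.* Consider independent centered matrices $X_a$ of norm at most $R$, with dimensions at most $e^L$. Suppose $\sum\mathbb EX_aX_a^\top$ and $\sum\mathbb EX_a^\top X_a$ have norm at most $v_0$. The matrix Bernstein inequality [20] gives $\|\sum X_a\|\lesssim\sqrt{v_0L}+RL$ with high probability. For fixed matrices $F,F'$, it follows that
$$\|F^\top\Xi F'\|\lesssim s\sqrt{L/p}\,\big(\|F\|\|F'\|_F+\|F\|_F\|F'\|\big)+\frac{sL^{3/2}}p\|F\|_{2\to\infty}\|F'\|_{2\to\infty}.$$
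Take $(F,F')=(e_k,Vv)$, $(U,V)$ and $(\mathrm{Id},V)$. In the last two cases the second term is absorbed, because $\rho^2\lesssim rL$, $g\ge L^4$ and $|I|g'\ge rg$. ∎

## Appendix B: Proofs for Section V

### A. Proof of Lemma 2

Condition on factors satisfying (9). The pilot is zero, so we may take $s=\sigma+C\sqrt rL$, and $s^2\lesssim\tau/L^{14}$. Each probe reads a block that is disjoint from the blocks read by the probes it depends on. We treat row nodes; columns are symmetric.

The parent $l$ of a live node $k$ maximizes $lP_{kl}y_l$. Grouping the sum in (2) dyadically gives
$$lP_{kl}y_l\ge\tau x_k/(2L).\tag{12}$$

*Roots.* Let $k$ be a root with parent $l$, and put $I=I^1_k$, $J=J^0_l$, $p=P_{kl}$. Multiplying (12) by its counterpart for $l$ gives $p\sqrt{kl}\ge\tau/(2L)$. Since $k\le l$,
$$p|J|\ge\Theta:=p\sqrt{|I||J|}\gtrsim\tau/L^2.$$
All squared observations are at most $\nu=Cs^2L$, and $\nu/\Theta\lesssim L^{-11}$.

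For $a\in J$, let $X_a$ be $\bar Y_{I,a}\bar Y_{I,a}^\top$ with its diagonal deleted, and let $\Gamma=\sum_aX_a/(|I||J|)$. For a unit vector $v$, independence of the coordinates gives
$$\mathbb E\|X_av\|^2\le\frac{|I|\nu}p\Big(\frac{3\nu}p+2\langle M^*_{I,a},v\rangle^2\Big).$$
Since $\|M^*_{I,J}\|^2\lesssim|I||J|$, the matrix variance of $\Gamma$ is $O(\nu/\Theta)$.

By Chernoff's bound, with high probability
$$\|X_a\|\le\|\bar Y_{I,a}\|^2\lesssim\nu(|I|/p+L/p^2)\lesssim|I||J|\nu/\Theta.$$
Replace $X_a$ by zero when this fails. Its second moment does not increase, and $\mathbb E\Gamma$ moves by at most $\nu p^{-2}e^{-20L}\le e^{-18L}$. Matrix Bernstein then gives $\|\Gamma-\mathbb E\Gamma\|\lesssim1/L$.

The matrix $\mathbb E\Gamma$ is $A_IB_J^\top B_JA_I^\top/(|I||J|)$ minus a diagonal matrix of norm $O(\rho^2/|I|)$. By (9), $\Gamma$ is within $O(1/L)$ of the projector onto the column space of $A_I$. By the Davis–Kahan theorem, the scaled eigenvectors $\hat U$ satisfy $\|\hat U-A_IO\|\lesssim\sqrt{|I|}/L$ for some orthogonal $O$.

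Let $S$ be the set of zeroed rows. Each has error at least $2\rho$, so $|S|\le\|\hat U-A_IO\|_F^2/(4\rho^2)\lesssim|I|/L^2$. Zeroing them changes $G^1_k$ by at most $\|A_S\|/\sqrt{|I|}\lesssim L^{-1/2}$. Thus $G^1_k$ has its singular values in $[\frac34,\frac54]$. The probe is $1$-bounded by construction, and hence $x_k$-bounded.

*Other probes.* Put $I=I^t_k$ and $J=J^1_l$, and assume the conclusion for $V=V^1_l$ and $H=H^1_l$. Then
$$U^t_k=A_IH^\top+\frac{\Xi V}{|J|},\qquad G^t_k=H\frac{A_I^\top A_I}{|I|}+\frac{V^\top\Xi^\top A_I}{|I||J|}.$$
In Lemma 5, liveness gives $g\gtrsim\tau/L^4$, and (12) gives $g'\gtrsim x_k\tau/L^2$.

By (11), $\|\Xi V\|/|J|\le\sqrt{|I|/x_k}$. Applying (10) to each coordinate bounds every row norm of $\Xi V/|J|$ by
$$Cs\sqrt r\Big(\sqrt{\frac{L^3}{x_k\tau}}+\frac{\rho L^{7/2}}{x_k\tau}\Big)\le\frac\rho{x_k}.$$
So $U^t_k$ is $x_k$-bounded. Since $A_I$ is also $x_k$-bounded, (9) and (11) give
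$$\|G^t_k-H\|\le\frac{3}{200L}+Cs\sqrt{L^5/\tau}\le\frac1{20L}.$$
Every probe is at most $3L$ steps from a root probe, so the singular values drift by at most $3/20$. This closes the induction. Fewer than $e^{5L}$ high-probability bounds were used. ∎

### B. Proof of Lemma 3

Let $a,b$ be the factors of the target and $s=\sigma+\beta$. For large $C_0$ we have $D\ge L^{12}\max\{s^2,r\}$.

The run reads only entries whose smaller class is $t$. The probes and the pilot read only entries whose smaller class is below $t$. Conditionally on the factors and these earlier entries, the blocks $\Xi$ belonging to distinct edges are therefore independent, and Lemma 5 applies.

Write
$$z_l=H_l(a+\alpha_l),\qquad Z_{kl}=G_k(\mathrm{Id}+W_{kl})H_l^\top,\qquad z'_k=G_k(b+\alpha'_k).$$
Here $W_{kl}=G_k^{-1}U_k^\top\Xi V_lH_l^{-\top}/(|I_k||J_l|)$. The vector $\alpha_l$ is $H_l^{-1}V_l^\top/|J_l|$ applied to the target row of $\Xi$, and $\alpha'_k$ is analogous.

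Put $\epsilon=Cs\sqrt{L^3/D}\lesssim L^{-9/2}$. By Lemma 5, for any fixed $v$, with high probability
$$\|W_e\|\le\epsilon,\qquad|\alpha_l^\top v|\le\epsilon\|v\|,\qquad|v^\top\alpha'_k|\le\epsilon\|v\|.\tag{13}$$

After cancellation, (6) becomes $(a+\alpha)^\top\Pi(b+\alpha')$, where $\Pi$ is a product of at most $3L$ factors $(\mathrm{Id}+W_e)^{\pm1}$. Expanding,
$$\Pi=\mathrm{Id}+\sum_e\pm W_e+R,\qquad\|\Pi-\mathrm{Id}\|\lesssim L\epsilon,\qquad\|R\|\lesssim L^2\epsilon^2.$$
Thus $\hat M^\gamma-a^\top b$ is the sum of the linear part $\alpha^\top b+a^\top\alpha'+\sum_e\pm a^\top W_eb$ and the remainder
$$a^\top Rb+\alpha^\top(\Pi-\mathrm{Id})b+a^\top(\Pi-\mathrm{Id})\alpha'+\alpha^\top\Pi\alpha'.$$

*Remainder.* The matrix $R$, including the pilot values it uses, depends only on rows and columns of class at most $t$. So, without conditioning, the Gaussian vector $a$ is independent of $Rb$. With high probability, $|a^\top Rb|\lesssim\sqrt L\|Rb\|$, which is $O(\sqrt L\rho L^2\epsilon^2)$.

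Under the conditioning, $\alpha$, $\alpha'$ and $\Pi$ are independent. By (13), the next two terms are $O(L\epsilon^2\rho)$. Also $\|\alpha'\|\le\sqrt r\epsilon$, so the last term is $O(\sqrt r\epsilon^2)$. On every path, the remainder is therefore at most
$$C\sqrt rL^3\epsilon^2\lesssim\sqrt r\,s^2L^6/D\le s\sqrt{r/D}.$$
Fewer than $e^{2L}$ high-probability bounds were used.

*Linear part.* Except with probability $2e^{-u}$, we have $\|a\|^2,\|b\|^2\lesssim ru$. After averaging over paths, the term belonging to edge $e$ has a coefficient of magnitude at most $f_e$. The operator norm bounds on the probes give
$$\operatorname{Var}(a^\top W_eb)\lesssim\frac{s^2\|a\|^2\|b\|^2}{r\hat g_e},\qquad\operatorname{Var}(\alpha_l^\top b)\lesssim\frac{s^2\|b\|^2}{\hat g_{\mathrm{source},l}},$$
and similarly at the sink. The total variance is $O(s^2ru^2/D)$.

By the row norm bounds, each entry of $\Xi$ contributes at most $Cs\sqrt L\rho^4/(r\hat g_e)\lesssim srL^{9/2}/D$. Except with probability $2e^{-u}$, the scalar Bernstein inequality bounds the linear part by
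$$Cs\sqrt{ru^3/D}+CusrL^{9/2}/D\lesssim s\sqrt{ru^3/D}.\qquad∎$$

### C. Proof of Lemma 4

Take the weights for $(\tau,h=1)$. Let $S$ be the set of vertices of weight one, and call the other vertices *light*.

Put $F(v)=1$ for $v\in S$. For light $v\notin\{i,j\}$, let $F(v)$ be the sum of $\prod_e\eta_eP_e$ over the walks from $v$ that stop on first reaching $S$ and avoid $i,j$ before then.

If $i\in S$, then the rows $1,\dots,\kappa$ lie in $S$ and dominate row $i$. So for a light column $l\ne j$,
$$\sum_{k\ne i}\eta_{kl}P_{kl}x_k+\mathbf 1\{i\in S\}\eta_{il}P_{il}\le\frac1\tau\sum_kP_{kl}x_k=y_l.$$
The same holds for rows. Induction on the maximal length of the walks gives $F(k)\le x_k$ and $F(l)\le y_l$.

*Case 1: $i,j\in S$.* Call an edge of $\mathcal G$ *active* if its endpoints have vertex-disjoint paths to $S$, allowing paths of length zero. By a union bound over pairs of paths, a present edge $(k,l)$ is active with probability at most $x_ky_l$.

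Mark the vertices of $S$ and the endpoints of active edges. No marked vertex can be separated from $S$ by deleting one other vertex.

We claim that a simple path between two distinct marked vertices has no inactive edge. If it had one, Menger's theorem would give a vertex meeting every path from the ends of that edge to $S$. One of the two halves of the path avoids this vertex. From its marked end, that half continues to $S$ while still avoiding the vertex, a contradiction.

Thus each component of the inactive edges has at most one marked vertex. On marked vertices, let $\chi$ be the minimizer of (3), with $\chi_i$ reset to 1 and $\chi_j$ to 0. Extend $\chi$ to be constant on each inactive component. Only active edges contribute to the sum in the lemma, so it is at most $rN_\tau$.

*Case 2: $i\notin S$.* The case $j\notin S$ is symmetric. Put $\chi=1$ at $i$ and on the components of $\mathcal G-i$ that miss $S\cup\{j\}$, and $\chi=0$ elsewhere. An edge contributes only if it has the form $(i,l)$ with $l$ joined to $S\cup\{j\}$ in $\mathcal G-i$. Paths that first reach this set in $S$ contribute at most $r\sum_lP_{il}y_l<r\tau$.

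It remains to count paths to $j$ through light vertices, when $j$ is light. Let $Q$ be the submatrix of $P$ on the light vertices, with row $i$ equal to $p$ and column $j$ equal to $p'$. We have $\|Q\|\le\tau$. Otherwise, adding a small multiple of its nonnegative top singular vectors to $(x,y)$ would give a larger subsolution.

Next, $\kappa\|p\|^2\le2\tau^2$. Indeed, if at least half of the rows $1,\dots,\kappa$ are light, then $\|Q\|^2\ge\kappa\|p\|^2/2$. Otherwise $y_l\ge\kappa P_{il}/(2\tau)$ for light $l$, and so $\tau>\sum_lP_{il}y_l\ge\kappa\|p\|^2/(2\tau)$. Likewise $\kappa\|p'\|^2\le2\tau^2$.

Summing over walks, the remaining contribution is at most
$$r\|p\|\sum_{t\ge1}\Big(\frac{\|Q\|}{2\tau}\Big)^t\frac{\kappa\|p'\|}{2\tau}\le r\tau.\qquad∎$$

## Appendix C: Proofs for Section IV

### A. Proof of Theorem 1

Given potentials on the network (5), assign to each index $\ge h$ the potential of the largest power of two not exceeding it. Since $P,x,y$ are monotone, the energy in (3) is at most the energy in (5). So (5) has effective conductance at least $N$.

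Optimal potentials may be taken in $[0,1]$, so the deletions in Step 1 cost at most $N/2$. By Thomson's principle, the flow satisfies $\sum_ef_e^2/g_e\le2/N$. Every node on a path meets a retained inner edge, and is live because $N\ge\tau/3$.

In class $T$ we have $\hat g_e\ge g_e/16$. Apply Lemmas 2 and 3 with $D=N/96$, $\beta=C\sqrt rL$ and $u=\lambda+2$. The failure probabilities sum to less than $\delta$. ∎

### B. Proof of Theorem 2

By Lemma 1(a), all weights equal one and $N\ge\max\{N_0/4,\tau/3\}$. Dyadic grouping gives $l_0P_{nl_0}\ge\tau/(2L)$ and $k_0P_{k_0m}\ge\tau/(2L)$. In particular, every node is live. For every target and class, the three edges of the path $(l_0,k_0)$ have $\hat g_e\gtrsim\tau/L^2$.

Let $\beta_t$ bound the error of the pilot entering class $t$, with $\beta_2=C\sqrt rL$. Lemma 3 with $u=10L$ bounds each new error by
$$C(\sigma+\beta_t)\sqrt{rL^5/\tau}\le(\sigma+\beta_t)/2=:\beta_{t+1}.$$
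There are at most $nmT\le e^{3L}$ such runs. So, on $\mathcal E$ and except with probability $5e^{-7L}$, the final pilot has error at most
$$\beta_T\le\sigma+2^{2-T}\beta_2\le\sigma+e^{-L}.$$
Conclude as in Theorem 1 with $\beta=\beta_T$. ∎

### C. Proof of Theorem 3

We use the following comparison. Suppose each coordinate $e$ of a vector passes through its own channel, with finite input alphabet. Suppose the squared Hellinger distance $\int(\sqrt{p}-\sqrt{p'})^2$ between the outputs of any two inputs is at most $\eta_e\le1$. Then, for any two input laws, the KL divergence between the outputs is at most the divergence obtained by revealing each coordinate independently with probability $\eta_e$. This combines the Hellinger bound on the contraction coefficient [19] with the erasure comparison and its tensorization [18, Sec. 6]. By the chain rule, we may also include coordinates that are always revealed.

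*Step 1: reduction to a plane.* Put $e_1=b_j/\|b_j\|$ and write
$$a_i=\|a_i\|(e_1\cos\omega+e_2\sin\omega),$$
where $e_2\perp e_1$ is a unit vector and $\omega\in(0,\pi)$. Reveal $b_j$, $e_2$, $\|a_i\|$, and the components of all factors orthogonal to the plane of $e_1,e_2$.

Conditionally, $\omega$ has density proportional to $\sin^{r-2}\omega$. Let $\zeta_v\in\mathbb R^2$ be the planar component of the factor at vertex $v$. For $v\ne i,j$, these are independent standard Gaussians, independent of $\omega$. The data reduce to $\Omega$ and the values $X_e+E_e$ on observed edges, where $X_{kl}=\langle\zeta_k,\zeta_l\rangle$. Denote their law by $\mathbb P_\omega$. We work on the event $\|a_i\|^2,\|b_j\|^2\in[r/4,4r]$, which has probability at least $c$.

*Step 2: thinning.* In case (a), put $\eta_e=1$, $\sigma_e=\sigma$, $\tau=\frac12$ and $\kappa=1$.

In case (b), for $e\ne(i,j)$ and a large constant $C_1$, put
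$$\ell_e=C_1\sqrt{\mu_e}L,\qquad\eta_e=\min\{1,2\ell_e^2/\sigma^2\},\qquad\tau=\tau_-=\frac{\sigma^2}{4C_1^2L^2},\qquad\kappa=r.$$
If $\eta_e=1$, put $\sigma_e=\sigma$. Otherwise put $\sigma_e^2=\mu_eL\le\sigma^2/2$, and add the noise in two stages, with variances $\sigma_e^2$ and $\sigma^2-\sigma_e^2$.

Between the stages, clip the value to $[-\ell_e,\ell_e]$ and round it to a fine finite grid in this interval. By Gaussian tails, no clipping occurs with probability at least $0.95$. So, for a fine enough grid, each $\mathbb P_\omega$ changes by at most $0.1$ in total variation. The second stage has squared Hellinger diameter at most $2\ell_e^2/\sigma^2=\eta_e$.

By the comparison and data processing, it suffices in both cases to bound the divergence in the following experiment. Each $e\ne(i,j)$ is observed with probability $\eta_eP_e$ and noise variance $\sigma_e^2$, and $(i,j)$ is observed with noise variance $\sigma^2$. The graph $\mathcal G$ of observed edges other than $(i,j)$ satisfies the hypotheses of Lemma 4. Moreover $\eta_e/\sigma_e^2\lesssim L'/\sigma^2$, where $L'=1$ in case (a) and $L'=L$ in case (b).

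*Step 3: rotation.* Given $\mathcal G$, take $\chi$ from Lemma 4 and rotate each $\zeta_v$ by the angle $\theta\chi_v$. This couples the factors under $\omega$ with those under $\omega+\theta$. The mean squared change of $X_e$ is $O(\theta^2\mu_e(\nabla_e\chi)^2)$, and that of $X_{ij}$ is $O(\theta^2r^2)$.

By joint convexity of the divergence and Lemma 4, the divergence between the two experiments is at most
$$\frac{Cr\theta^2}{\sigma^2}\big(L'(N_\tau+2\tau)+r\big)\lesssim r\theta^2\Big(1+\frac{D+r}{\sigma^2}\Big).$$
Choose $\theta=c'r^{-1/2}\min\{1,\sigma/\sqrt{D+r}\}$ with $c'$ small. Pinsker's inequality and Step 2 give $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega+\theta})\le\frac12$.

*Step 4: testing.* Let $\omega\in[\frac\pi2-\frac1{2\sqrt r},\frac\pi2]$. The values of $M^*_{ij}=\|a_i\|\|b_j\|\cos\omega$ at $\omega$ and $\omega+\theta$ differ by at least $r\theta/5$. So the probabilities of an error of at least $r\theta/10$ under the two laws sum to at least $\frac12$. The prior density is at least $c\sqrt r$ at both angles. Integrating over this interval of $\omega$ proves the theorem. ∎

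### D. Proof of Corollary 1

(a) The upper bound is Theorem 2. Lemma 1(a) gives $N_0\ge\tau_0/3\ge r+\sigma^2$. Since $N_{1/2}\le N_0$, Theorem 3(a) gives the lower bound.

(b) The lower bound follows from Theorem 3(b), because $\sigma^2/(LN_{\tau_-}+r)\gtrsim\min\{c_*,\tau_-/N_{\tau_-}\}$.

For the upper bound, put $\tau_+=\Lambda^2\tau_0$. If $N_{\tau_+}\ge\tau_+$, Lemma 1(b) gives $N^h_{\tau_0}\ge N_{\tau_+}/\Lambda^2\ge\tau_0$. Theorem 1 then gives error $O\big(\sqrt{r\tau_0/N^h_{\tau_0}}\big)=O(\varepsilon(\tau_+))$. Otherwise $\varepsilon(\tau_+)=\sqrt r$, and the zero estimate suffices. Finally, $\tau_+\le CK^4\sigma^2L^{16}$ and $\varepsilon$ is non-decreasing. ∎
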